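# How wild can an SVAR be? The domain of validity of local projection inference with unrestricted roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gafarov, Karamysheva, Polbin and Skrobotov (2024) justify joint Gaussian and dependent wild bootstrap inference on local projections, the innovation covariance and a volatility-based moment in a fixed nonexplosive vector autoregression. We replace nonexplosiveness by a condition that is necessary as well as sufficient. For fixed coefficients, their conclusions hold if and only if every explosive root has geometric multiplicity one. For coefficients that vary arbitrarily with the sample size in a bounded set, we give an index of proximity to the excluded models and find the exact exponent at which inference breaks down. The results need little more than four moments when the instrument is bounded, and for fixed coefficients they allow every diverging bandwidth of smaller order than the sample size. We also construct a confidence set that is uniformly valid with no restriction on the roots.

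**Keywords:** SVAR, local projections, explosive roots, uniform inference, conditional heteroscedasticity, dependent wild bootstrap.

## 1 Introduction

Much of the appeal of local projections (LP; Jordà, 2005) comes from the fact that they deliver inference on impulse response functions (IRFs) without a prior decision about the persistence of the data. Gafarov, Karamysheva, Polbin and Skrobotov (2024), henceforth GKPS, extend this property to joint inference in structural vector autoregressions (SVARs). Their Theorems 3–5 concern the LP estimators at finitely many horizons, the innovation covariance and a volatility-based instrumental variable (VIV) moment. They show that these estimators are jointly asymptotically normal, and that a heteroscedasticity and autocorrelation consistent (HAC) estimator or the dependent wild bootstrap (DWB) of Shao (2010) recovers the limit. Unit roots, cointegration and polynomial trends are allowed. The coefficients, however, are held fixed, and no root may lie outside the unit circle.

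We determine how far these conclusions extend when the roots are unrestricted. Our results are of three kinds.

*Fixed coefficients.* The three conclusions hold if and only if each explosive root has a one-dimensional eigenspace. Otherwise the estimator is inconsistent. The bandwidth condition $B_T^2/T\to0$ is relaxed to $B_T/T\to0$. With a bounded instrument, the number of moments required of the innovations falls from more than eight to more than four.

*Uniformity and the exact threshold.* To each cluster of explosive roots with growth rate $r$ we attach an index $\kappa$ that vanishes when an eigenspace has dimension two or more. Inference is valid if $\kappa>e^{-cTr}$ for some $c<1$, with no condition on clusters that have $r=o(T^{-1/2})$. For continuously distributed innovations, it fails if one cluster with $r$ of order at least $T^{-1/2}$ has $\kappa\le e^{-cTr}$ for some $c>1$. In particular, within any bounded set of coefficients, inference is uniformly valid over all nonexplosive VARs and over all univariate autoregressions.

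*Confidence sets for every VAR.* An enlargement of the DWB band has uniformly correct coverage with no condition on the roots. With probability tending to one it equals the DWB band in every nonexplosive model and in Lebesgue-almost every explosive one.

Uniform results for lag-augmented regressions include Inoue and Kilian (2020), Montiel Olea and Plagborg-Møller (2021), Holberg and Ditlevsen (2023), Xu (2026), and Guo, Wang and Xu (2026). Some of these allow growing horizons or lag orders, which we do not. They restrict the form of the persistent component and, to our knowledge, do not cover explosive roots. Magdalinos and Petrova (2025) obtain uniform inference across the explosive region, including for LPs, in an autoregression with a single root and with a different estimator. The role of geometric multiplicity in the consistency of least squares at fixed coefficients is known from Duflo, Senoussi and Touati (1991), Nielsen (2008), and Phillips and Magdalinos (2013). See also Nielsen (2005), Faradonbeh, Tewari and Michailidis (2018), and Sarkar and Rakhlin (2019). We add the threshold along arbitrary sequences of coefficients, and the joint distribution and bootstrap theory under general conditional heteroscedasticity.

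Several devices in the proofs are borrowed. The rescaling of explosive components goes back to Anderson (1959), and the use of the characteristic polynomial as a filter to Lai and Wei (1983, 1985). The forward-looking component behind the failure was identified by Nielsen (2008) and Phillips and Magdalinos (2013). Our treatment of the remaining roots is a multi-root version of the IVX filter of Phillips and Magdalinos (2009), used here only as a tool of proof.

Section 2 sets out the model. Section 3 states the main theorems, Section 4 applies them, and Section 5 concludes. The Appendix proves the theorems from lemmas established in the Supplementary Appendix.

## 2 SVAR model with unrestricted roots

### 2.1 Allowing for heteroscedastic and explosive data

The $n$-vector $y_t$ satisfies
$$y_t=V\mu_t+A_1y_{t-1}+\dots+A_py_{t-p}+\eta_t,\qquad t=1,\dots,T,\tag{1}$$
where $\mu_t=(1,t,\dots,t^k)'$ and $n,p,k$ are fixed. Put $d=np$, $A=(A_1,\dots,A_p)$ and $x_t=(y_t',\dots,y_{t-p+1}')'$. Then
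$$x_t=Qx_{t-1}+J(V\mu_t+\eta_t),\qquad J=(I_n,0,\dots,0)',$$
where $Q$ is the companion matrix. The *roots* are the eigenvalues of $Q$, counted with multiplicity. A root is *explosive* if its modulus exceeds one. We call $A$ *regular* if every explosive root has geometric multiplicity one. We observe $x_0$, the $y_t$ and a scalar instrument $Z_t$, and write $\tilde Z_t=Z_t-\mathbb EZ_t$.

**Assumption 1.** The sequence $(\eta_t,Z_t)_{t\in\mathbb Z}$ and the filtration $(\mathcal F_t)$ do not depend on $T$, and:

1. $\eta_t$ is a martingale difference sequence (MDS) adapted to $(\mathcal F_t)$.
2. $(\eta_t,Z_t)$ is strictly stationary, with strong mixing coefficients $\alpha(j)$.
3. $\eta_t\in L^{q_\eta}$ and $Z_t\in L^{q_Z}$, where $q_\eta<\infty$, $q_Z\le\infty$, $\delta:=1-4/q_\eta-2/q_Z>0$ and $\sum_j\alpha(j)^\delta<\infty$.
4. $\Sigma=\mathbb E\eta_t\eta_t'$ is nonsingular.
5. $\mathbb EZ_t\eta_t=0$ and $\mathbb EZ_t\eta_t\eta_{t-\ell}'=0$ for all $\ell\ge1$.

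Only part 3 differs materially from GKPS, who take $q_\eta=8+2\epsilon$, $q_Z=4+\epsilon$ and $\alpha(j)=O(j^{-3(1+\epsilon)/\epsilon})$. Their conditions imply part 3 if $Z_t$ is bounded or $\epsilon>1/2$. In the remaining case Hölder's inequality gives the VIV score $2+\epsilon/2$ moments, while their proof uses $2+\epsilon$. The exponents $8+4\epsilon$ and $4+2\epsilon$ supply those moments and again imply part 3.

**Assumption 2.** $A$, $V$ and $x_0$ may depend on $T$. For a constant $K$, $\|A\|\le K$, $\|V\|\le T^K$ and $\|x_0\|=O_p(T^K)$. The vector $x_0$ is $\mathcal F_0$-measurable.

The constant $K$ is arbitrary, so explosive roots of any size are allowed. A statement that holds along every sequence drawn from a class of coefficients holds uniformly over that class.

### 2.2 Local projection estimators

The reduced-form IRFs are $C_h=J'Q^hJ$, and the VIV moment is $\beta_Z=\mathbb E\,\eta_t\eta_{1t}\tilde Z_t$. For a fixed $H$, the parameter is
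$$\theta=\big(\operatorname{vec}(C_1,\dots,C_H)',\ \operatorname{vech}(\Sigma)',\ \beta_Z'\big)'.$$

The estimator $\widehat C_h$ is the coefficient on $y_t$ in the least squares regression of $y_{t+h}$ on $(y_t,x_{t-1},\mu_t)$. The sample is either $t\le T-h$, as in GKPS, or the *common sample* $t\le T-H$. Let $\hat\eta_t$ be the least squares residuals of (1), and put
$$\hat\Sigma=\frac1T\sum_{t=1}^T\hat\eta_t\hat\eta_t',\qquad \hat\beta_Z=\frac1T\sum_{t=1}^T\hat\eta_t\hat\eta_{1t}(Z_t-\bar Z).$$
These form $\hat\theta$. Whatever the roots, all the regressions have full rank with probability approaching one (w.p.a.1). This follows from Lemma S.4(a), applied with $p$ and with $p+1$ lags.

## 3 Analytical and bootstrap inference on IRFs

### 3.1 Explosive roots that stay hidden

**Example 1.** Let $y_t=\rho y_{t-1}+\eta_t$ with $\rho>1$, $y_0=0$ and $\eta_t$ i.i.d. $N(0,I_2)$. Then
$$y_t=\rho^tW-\sum_{j\ge1}\rho^{-j}\eta_{t+j},\qquad W=\sum_{j\ge1}\rho^{-j}\eta_j.$$
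There are two explosive roots, but the data explode only in the direction $W$. If $a'W=0$, the regressor $a'y_{t-1}$ is a discounted sum of $\eta_t,\eta_{t+1},\dots$, and it explains part of the current innovation. This is the mechanism of Nielsen (2008) and Phillips and Magdalinos (2013).

Now perturb the coefficient matrix to $\operatorname{diag}(\rho,\rho+\varepsilon)$ with $\varepsilon$ very small. By the end of the sample, the second explosive direction has size roughly $|\varepsilon|\rho^T$. One therefore expects the problem to persist until $|\varepsilon|$ exceeds $\rho^{-T}$. ∎

We now define the general counterpart of $|\varepsilon|$. Order the roots by modulus, and cut the list wherever two consecutive moduli differ by more than $1/T$. The pieces are the *clusters*. For a cluster of $m$ roots, let $r$ be its largest log-modulus. Let the real $d\times m$ matrix $U$ have orthonormal columns spanning the corresponding invariant subspace of $Q'$, so that $U'Q=MU'$ with $M=U'QU$. Put
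$$\mathcal K(w)=[w,Mw,\dots,M^{m-1}w],\qquad \kappa=\frac{\max_{\|w\|=1}|\det\mathcal K(w)|}{\max_{\|w\|=1}\|\operatorname{adj}\mathcal K(w)\|}.$$
Here $w\in\mathbb R^m$, $\operatorname{adj}$ is the adjugate, matrix norms are spectral, and $\kappa=0$ if the numerator is zero.

The smallest singular value of an invertible matrix equals $|\det|/\|\operatorname{adj}\|$, so $\kappa$ measures $\sigma_{\min}\mathcal K(w)$ at a typical $w$. It does not depend on the choice of $U$. It is positive exactly when $M$ has a cyclic vector, that is, when every root in the cluster has geometric multiplicity one. In Example 1 with $|\varepsilon|\le1/T$, $\kappa$ is of order $|\varepsilon|$.

For $c\in(0,\infty]$, define the *hidden growth rate*
$$D_T(c)=\max\{r:\ \text{clusters with } r>0\text{ and }\kappa\le e^{-cTr}\},$$
with $\max\emptyset=0$. The value $c=\infty$ selects the clusters with $\kappa=0$. The condition that replaces nonexplosiveness is
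$$\sqrt T\,D_T(c)\to0\quad\text{for some }c\in(0,1).\tag{2}$$

### 3.2 Analytical HAC inference

Let $\zeta_t$ stack the vectors
$$\operatorname{vec}(\eta_{t+j}\eta_t')\ \ (j=1,\dots,H),\qquad \operatorname{vech}(\eta_t\eta_t'-\Sigma),\qquad(\eta_t\eta_{1t}-\Sigma_{\cdot1})\tilde Z_t-\beta_Z.$$
Let $\Lambda$ be the linear map that sends the first $H$ blocks $(\Gamma_1,\dots,\Gamma_H)$ to $(\sum_{j=1}^hC_{h-j}\Gamma_j\Sigma^{-1})_{h\le H}$ and leaves the other blocks unchanged. It is block triangular, and both $\Lambda$ and $\Lambda^{-1}$ are bounded under Assumption 2. Put
$$\xi_t=\Lambda\zeta_t,\qquad\Omega_0=\sum_{\ell\in\mathbb Z}\mathbb E\zeta_t\zeta_{t+\ell}',\qquad\Omega=\Lambda\Omega_0\Lambda'.$$
We write $d_{BL}$ for the bounded Lipschitz distance between laws.

**Theorem 1.** *Under Assumptions 1–2 and condition (2), $\sqrt T(\hat\theta-\theta)=T^{-1/2}\sum_{t=1}^T\xi_t+o_p(1)$, and*
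$$d_{BL}\big(\sqrt T(\hat\theta-\theta),\,N(0,\Omega)\big)\to0.\tag{3}$$

*Proof.* See Appendix A.1.

Let $\hat\zeta_t$ stack the demeaned $\operatorname{vec}(\hat\eta_{t+j}\hat\eta_t')$, the vector $\operatorname{vech}(\hat\eta_t\hat\eta_t'-\hat\Sigma)$, and $(\hat\eta_t\hat\eta_{1t}-\hat\Sigma_{\cdot1})(Z_t-\bar Z)-\hat\beta_Z$. Let $\hat\xi_t=\hat\Lambda\hat\zeta_t$, where $\hat\Lambda$ is built from $\widehat C_h$ and $\hat\Sigma$. For an integer bandwidth $B_T$, the Bartlett estimator is
$$\widehat\Omega=\frac1T\sum_{s,t=1}^{T-H}\Big(1-\frac{|t-s|}{B_T}\Big)_+\hat\xi_t\hat\xi_s'.$$

**Theorem 2.** *Let the conditions of Theorem 1 hold and let $B_T\to\infty$. If $B_T\{D_T(c)+T^{-1}\log T\}\to0$, then $\widehat\Omega-\Omega\to_p0$. If $A$ is nonexplosive for every $T$, or is fixed and regular, then $B_T/T\to0$ suffices.*

*Proof.* See Appendix A.2.

In particular, every diverging $B_T=O(\sqrt T)$ is allowed under (2).

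### 3.3 Dependent wild bootstrap

Up to an immaterial normalization, the algorithm is that of GKPS. Draw i.i.d. standard normal variables $\epsilon_t^*$ independently of the data, and set
$$\nu_t^*=B_T^{-1/2}\sum_{j=0}^{B_T-1}\epsilon^*_{t-j},\qquad\hat\theta^*=\hat\theta+\frac1T\sum_{t=1}^{T-H}\hat\xi_t\nu_t^*.$$

**Theorem 3.** *Under the conditions of Theorem 2, the distance $d_{BL}$ between the conditional law of $\sqrt T(\hat\theta^*-\hat\theta)$ given the data and the law of $\sqrt T(\hat\theta-\theta)$ tends to zero in probability. If $\Omega_0$ is nonsingular, this approximation and (3) hold uniformly over convex Borel sets, and in particular over half-spaces.*

*Proof.* See Appendix A.3.

### 3.4 Necessity of the condition

For clusters with $\kappa=0$, the converse needs no further assumption. For small positive $\kappa$ we use the following one, which holds, for example, for i.i.d. innovations with a density that are independent of $\mathcal F_0$ from date 1 on.

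**Assumption 3.** Given $\mathcal F_0$ and $(\eta_t)_{t>p}$, the vector $(\eta_1,\dots,\eta_p)$ has a Lebesgue density.

**Theorem 4.** *Let Assumptions 1–2 hold. Suppose $\limsup_T\sqrt T\,D_T(c)>0$ for some $c\in(1,\infty]$. If $c<\infty$, let Assumption 3 hold as well.*

*(a) The approximation (3) fails. It fails already for $\operatorname{tr}\hat\Sigma$.*

*(b) If $H\ge np$ and the common sample is used, it also fails for $(\widehat C_1,\dots,\widehat C_H)$ alone.*

*(c) If $A$ is fixed and not regular, the estimators in (a) and (b) are inconsistent.*

*Proof.* See Appendix A.4.

Thus neither the rate $\sqrt T$ nor the critical exponent $c=1$ in (2) can be improved.

**Corollary 1.** *Let Assumptions 1–2 hold.*

*(a) Let $A$ be fixed, $B_T\to\infty$ and $B_T/T\to0$. The conclusions of Theorems 1–3 hold if and only if $A$ is regular.*

*(b) Condition (2) holds in each of three cases: the spectral radius of $Q$ is at most $1+o(T^{-1/2})$; $n=1$; or the explosive roots are pairwise separated by at least $\exp(-o(\sqrt T))$.*

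*(c) If $n\ge2$, $p=1$ and $A_1=(1+\epsilon/\sqrt T)I_n$ with $\epsilon>0$, then (3) fails.*

*Proof.* (a) For large $T$ the clusters are the sets of roots of equal modulus, so their indices do not depend on $T$. If $A$ is regular, then $D_T(1/2)=0$ eventually. Otherwise $D_T(\infty)$ is eventually a positive constant.

(b) The first case is immediate. A cluster counted in $D_T(1/2)$ has $r\le2T^{-1}\log(1/\kappa)$, and a cluster with $r>d/T$ contains only explosive roots. Lemma S.2(b)–(c) then gives the other two cases.

(c) Here $\kappa=0$, so Theorem 4 applies with $c=\infty$. ∎

## 4 Applications of the dependent wild bootstrap

In this section $\Omega_0$ is nonsingular.

### 4.1 Joint inference with sup-$t$ critical values

Let $f=(f_1,\dots,f_l)$ be continuously differentiable near the closure of the sequence of true values $\theta$, with each $\|\nabla f_i(\theta)\|$ bounded away from zero. Structural IRFs are the leading example. Put $\hat\sigma_i^2=\nabla f_i(\hat\theta)'\widehat\Omega\,\nabla f_i(\hat\theta)/T$. Let $CV$ be the conditional $1-\alpha$ quantile of $\max_i|f_i(\hat\theta^*)-f_i(\hat\theta)|/\hat\sigma_i$. The sup-$t$ band (Montiel Olea and Plagborg-Møller, 2019) is $CS_T=\prod_i[f_i(\hat\theta)\pm CV\hat\sigma_i]$.

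**Corollary 2.** *Under the conditions of Theorem 2, $P(f(\theta)\in CS_T)\to1-\alpha$.*

*Proof.* Every subsequence has a further one along which $\theta$ and $\Omega$ converge. Along it, Theorems 1–3 and the delta method give the studentized maximum and its bootstrap version the same limit. This limit is a maximum of absolute values of jointly normal variables with unit variances. Its distribution function is continuous and strictly increasing on $(0,\infty)$, so $CV$ converges in probability to its $1-\alpha$ quantile. ∎

### 4.2 Confidence sets with no restriction on the roots

In the spirit of Berger and Boos (1994), we add to $CS_T$ the values implied by those problematic models that the data do not reject. Let $f$ select some coordinates of $\theta$, and put $\tau_T=T^{-2/3}$.

For a candidate $(A,V)$ with $\|A\|\le K$ and $\|V\|\le T^K$, let $e_t=y_t-V\mu_t-\sum_iA_iy_{t-i}$. Let $\tilde\theta(A,V)$ stack the candidate's IRFs and the versions of $\hat\Sigma$ and $\hat\beta_Z$ computed from $e_t$. The candidate *survives* if all of the following hold:

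1. Its hidden growth rate $D_T(1/2)$ exceeds $\tau_T$.
2. $\max_t\|e_t\|\le T^{1/3}$, and $\|T^{-1}\sum_{t\le T-j}e_{t+j}e_t'\|\le T^{-1/4}$ for $1\le j\le2(d+k+1)$.
3. Each of its roots $\lambda$ with $\log|\lambda|>\tau_T/2$ has a unit left eigenvector $b$ with $|b'x_T|\ge|\lambda|^{T/2}$.

Let $CS_T^+$ be the union of $CS_T$ and the balls of radius $T^{-1/4}$ around $f(\tilde\theta(A,V))$, over all survivors.

**Theorem 5.** *Let Assumptions 1–2 hold, $B_T\to\infty$ and $B_T=O(\sqrt T)$.*

*(a) Along every sequence of coefficients, $\liminf_TP(f(\theta)\in CS_T^+)\ge1-\alpha$.*

*(b) $CS_T^+=CS_T$ w.p.a.1 in each of three cases: $n=1$; $A$ is nonexplosive for every $T$; or $A$ is fixed and regular, and no explosive root has its reciprocal among the roots.*

*Proof.* See Appendix A.5.

## 5 Conclusion

Joint LP inference breaks down only when an explosive direction fails to appear in the sample. The hidden growth rate measures this failure, and it matters once it reaches the order $T^{-1/2}$. We have not treated the critical exponent $c=1$, growing horizons or lag orders, or kernels other than the Bartlett kernel that underlies the DWB. We also have not studied how to compute $CS_T^+$ efficiently.

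# Appendix

## A Proofs of the main results

**Conventions.** The symbol $\lesssim$ hides a constant that depends neither on $T$ nor on any vector over which a bound is claimed. A quantity is $T^{O(1)}$ if, for some constant $C$, it is at most $T^C$ w.p.a.1. It is *negligible* if, for every $C$, it is at most $T^{-C}$ w.p.a.1. A prime denotes the transpose without conjugation, $L$ is the lag operator, and
$$\chi(z)=\det\Big(I-\sum_iA_iz^i\Big)=\sum_{i=0}^d\chi_iz^i.$$
A *trend* is a polynomial in $t$ of degree at most $k$.

For $N\in\{T-H,\dots,T\}$, let $\mathcal X\subset\mathbb R^N$ be the space of sequences $u_t=a'x_{t-1}+\text{trend}$, and let $P$ be the orthogonal projection onto it. Let $E_j$ be the $N\times n$ matrix with rows $\eta_{t+j}'$. For $N=T$, the rows of $PE_0$ are $\Delta_t'$, where $\Delta_t=\eta_t-\hat\eta_t$.

Given a sequence $\gamma=\gamma_T$, call a cluster *fast* if $r>\gamma$. Call $\gamma$ *admissible* if $T\gamma\to\infty$, $\gamma\le T^{-1/2}$, and the fast clusters satisfy $Tr/\log T\to\infty$ uniformly and $\kappa>e^{-cTr}$ for a fixed $c<1$. If $\gamma$ is admissible, so is $T^{-1/2}$.

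Write $B=B_T$, and take $B=0$ when choosing $\gamma$ for Theorem 1. Under the conditions of Theorem 1 or 2, there is an admissible $\gamma$ with
$$\gamma(\sqrt T+B)\to0.\tag{4}$$
In general, take $\gamma^2=\{D_T(c)+T^{-1}\log T\}/(\sqrt T+B)$. In the nonexplosive and fixed regular cases, take $\gamma^2=T^{-1}/(\sqrt T+B)$.

For a sequence $z_t$ that vanishes outside the sample, define the seminorm
$$|z|_B^2=\frac1{TB}\sum_{s\in\mathbb Z}\Big\|\sum_{t=s}^{s+B-1}z_t\Big\|^2.$$
Each date lies in $B$ windows, so
$$|z|_B^2\le\frac BT\sum_t\|z_t\|^2,\qquad|z|_B\le T^{-1/2}\sum_t\|z_t\|.\tag{5}$$
Also, $\|z_t\|\le\bar z_t$ for all $t$ implies $|z|_B\le|\bar z|_B$.

We use two results for stationary strongly mixing sequences.

- *Davydov (1968).* If $X\in L^a$ and $Y\in L^b$ depend on the past and on the future respectively, separated by $j$ periods, and $1/a+1/b<1$, then $|\operatorname{Cov}(X,Y)|\lesssim\alpha(j)^{1-1/a-1/b}\|X\|_a\|Y\|_b$.
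- *Ibragimov (1962).* If a centered sequence is in $L^q$ with $q>2$ and $\sum_j\alpha(j)^{1-2/q}<\infty$, then its autocovariances are absolutely summable, and its normalized sums converge to the centered normal law with the long-run variance.

### A.1 Proof of Theorem 1, asymptotic normality

**Step 1.** Iterating (1) shows that $y_{t+h}-C_hy_t-\sum_{j=1}^hC_{h-j}\eta_{t+j}$ is linear in $(x_{t-1},\mu_t)$. So is $y_t-\eta_t$. On the sample used for horizon $h$, the Frisch–Waugh–Lovell theorem gives
$$\widehat C_h-C_h=\sum_{j=1}^hC_{h-j}\hat\Gamma_j\hat\Gamma_0^{-1},\qquad\hat\Gamma_j=E_j'(I-P)E_0/T.\tag{6}$$
Also $\hat\Sigma=\hat\Gamma_0$ for $N=T$. By Lemma S.5(a) and (4),
$$\hat\Gamma_j=E_j'E_0/T+O_p(\gamma)=E_j'E_0/T+o_p(T^{-1/2}).$$
Now $E_0'E_0/T\to_p\Sigma$, and $E_j'E_0=O_p(\sqrt T)$ for $j\ge1$. This proves the expansion for $\widehat C_h$ and $\hat\Sigma$.

**Step 2.** We have
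$$\hat\beta_Z=\frac1T\sum_t(\hat\eta_t\hat\eta_{1t}-\Sigma_{\cdot1})\tilde Z_t-(\hat\Sigma-\Sigma)_{\cdot1}(\bar Z-\mathbb EZ_t),$$
and the last term is $o_p(T^{-1/2})$. With $g_{it}=\tilde Z_t\eta_{it}$,
$$\sum_t(\hat\eta_{it}\hat\eta_{1t}-\eta_{it}\eta_{1t})\tilde Z_t=-\sum_t\Delta_{it}g_{1t}-\sum_t\Delta_{1t}g_{it}+\sum_t\Delta_{it}\Delta_{1t}\tilde Z_t.$$
Each sequence $(\Delta_{it})_t$ lies in $\mathcal X$. By Lemma S.5(a), each of the first two sums is at most $\|PE_0\|\max_i\|Pg_i\|=O_p(\sqrt{\gamma T}\,T^{1/4})$. By Lemma S.5(b), the third is $O_p(\gamma T)$. All three are $o_p(\sqrt T)$ by (4).

**Step 3.** By Hölder's inequality, $\zeta_t\in L^q$ with $1/q=2/q_\eta+1/q_Z$, and $1-2/q=\delta$. The sequence $\zeta_t$ is centered, and its mixing coefficients are at most $\alpha(j-H)$. Ibragimov's theorem and the Cramér–Wold device give $T^{-1/2}\sum_t\zeta_t\Rightarrow N(0,\Omega_0)$. Since $\Lambda$ is bounded, (3) follows. ∎

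### A.2 Proof of Theorem 2, consistency of the HAC estimator

We have $a'\widehat\Omega a=|a'\hat\xi|_B^2$ and $\hat\Lambda-\Lambda\to_p0$. It therefore suffices to show that $|a'\zeta|_B^2\to_pa'\Omega_0a$ for each fixed $a$, and that $|\hat\zeta-\zeta|_B\to_p0$.

**Step 1.** Put $Y_s=B^{-1}(\sum_{t=s}^{s+B-1}a'\zeta_t)^2$. Windows cut by the ends of the sample contribute $O(B/T)$ in mean, so it is enough to treat $T^{-1}\sum_{s\le T}Y_s$.

As $B\to\infty$, $Y_1$ converges in law to $(a'\Omega_0a)N(0,1)^2$, and $\mathbb EY_1\to a'\Omega_0a$. Hence $Y_1$ is uniformly integrable in $B$. For a fixed truncation level $C$, the variance of $T^{-1}\sum_s\min(Y_s,C)$ is $O\{(B+\sum_j\alpha(j))/T\}=o(1)$. Letting $C\to\infty$ proves the first claim.

**Step 2.** The centering constants in $\hat\zeta_t$ differ from their population values by $O_p(\sqrt\gamma)$. This follows from Theorem 1 and from the Cauchy–Schwarz inequality with $\sum_t\|\Delta_t\|^2=O_p(\gamma T)$. Expanding the products, $\|\hat\zeta_t-\zeta_t\|$ is at most a common $O_p(1)$ factor times
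$$\Big(\sum_{i,j=0}^H\|\Delta_{t+i}\|\|\eta_{t+j}\|+\|\Delta_t\|\,|\tilde Z_t|\,\|\eta_t\|\Big)+\Big(\sum_{i=0}^H\|\Delta_{t+i}\|^2+\|\Delta_t\|^2|\tilde Z_t|\Big)+\sqrt\gamma\,\big(1+|\tilde Z_t|+\|\eta_t\|^2\big).$$
The squared seminorm of the first group is $O_p(\gamma B+\gamma^2T)$ by Lemma S.5(c). That of the second is $O_p(\gamma^2T)$ by (5) and Lemma S.5(b). That of the third is $O_p(\gamma B)$ by (5). All three vanish by (4). ∎

### A.3 Proof of Theorem 3, wild bootstrap

Since $\mathbb E\nu_t^*\nu_s^*=(1-|t-s|/B)_+$, the conditional law of $\sqrt T(\hat\theta^*-\hat\theta)$ is exactly $N(0,\widehat\Omega)$. The first claim follows from Theorems 1 and 2.

For the second, pass to a subsequence along which $\Omega$ converges and $\widehat\Omega-\Omega\to0$ almost surely. The limit of $\Omega$ is nonsingular because $\Lambda^{-1}$ is bounded. Weak convergence to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao, 1962). ∎

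### A.4 Proof of Theorem 4, necessity

Pass to a subsequence along which $A$ converges and some cluster has $r\gtrsim T^{-1/2}$ and $\kappa\le e^{-cTr}$. We use the notation of Lemma S.3 for this cluster, and denote its roots by $\lambda_1,\dots,\lambda_m$.

**Step 1.** We find an approximate eigenvector along which nothing explodes. By Lemma S.3(d), there is a random unit vector $a$ with $\|a'\mathcal K(W)\|\le T^{O(1)}\kappa$.

For $0\le t\le T+d$, the Cayley–Hamilton theorem writes $M^t$ as a combination of $I,\dots,M^{m-1}$. The coefficients are entries of the $t$-th power of the companion matrix of the characteristic polynomial of $M$, so by (S1) they are at most $T^{O(1)}e^{Tr}$. Since $c>1$, $\max_{t\le T+d}|a'M^tW|$ is negligible.

Put $a_i'=a'\prod_{l\le i}(M-\lambda_lI)$, so that $a_0=a$ and $a_m=0$. Fix a large constant $C$, and let $i$ be the first index with $\|a_{i+1}\|\le T^{-C}\|a_i\|$. Then $\|a_i\|\ge T^{-Cd}$. With $b=a_i/\|a_i\|$ and $\lambda=\lambda_{i+1}$,
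$$\|b'(M-\lambda I)\|\le T^{-C},\qquad\max_{t\le T}|b'M^tW|\ \text{ is negligible.}$$
By Lemma S.2(a), $\|G'b\|\gtrsim1$.

**Step 2.** The real and imaginary parts of
$$u_t=-b'(U'x_{t-1}-\pi_{t-1})=b'w_{t-1}-b'M^{t-1}W$$
lie in $\mathcal X$. The identity $M^{-j}-\lambda^{-j}I=(\lambda I-M)\sum_{l=1}^jM^{-l}\lambda^{l-j-1}$ and (S1) give
$$\|b'M^{-j}-\lambda^{-j}b'\|\lesssim T^{-C}j^{d+1}e^{-jr/2}.$$
Put $\tilde w_t=\sum_{j\ge1}\lambda^{-j}\eta_{t-1+j}$. For $C$ large enough, $\max_t|u_t-b'G\tilde w_t|\le1/T$ w.p.a.1.

The next two bounds hold for each of the $m$ nonrandom values that $\lambda$ can take. First, Lemma S.1(b), applied to $\sqrt r\,\tilde w_t$, gives $\sum_{t\le N}\|\tilde w_t\|^2\lesssim T/r$ w.p.a.1. Second,
$$\sum_{t=1}^N\tilde w_t\eta_t'=\lambda^{-1}\sum_{t=1}^N\eta_t\eta_t'+\sum_{s\ge2}\eta_s\sum_{t=1}^{\min(s-1,N)}\lambda^{t-s-1}\eta_t'=\lambda^{-1}T\Sigma+o_p(T).$$
Indeed, the double sum is a martingale in $s$, and by Lemma S.1(a) its second moment is $O(T/r)=o(T^2)$.

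Thus $\|u\|^2\lesssim T/r$ and $\|u'E_0\|\gtrsim T$ w.p.a.1. Since $u'E_0=u'PE_0$,
$$R:=\operatorname{tr}(E_0'PE_0)\gtrsim Tr\gtrsim\sqrt T\quad\text{w.p.a.1.}\tag{7}$$

**Step 3.** If $X_T\Rightarrow X$ and $Y_T\le X_T-\epsilon$ w.p.a.1 for some $\epsilon>0$, then $Y_T\not\Rightarrow X$. This is because $\limsup\mathbb E\arctan Y_T\le\mathbb E\arctan(X-\epsilon)<\mathbb E\arctan X$. The same conclusion holds for an upward shift. For $N=T$,
$$\sqrt T\operatorname{tr}(\hat\Sigma-\Sigma)=T^{-1/2}\sum_t\operatorname{tr}(\eta_t\eta_t'-\Sigma)-R/\sqrt T.$$
The first term has the limit that (3) would assign to the left side, so (7) proves (a).

**Step 4.** Let $N=T-H$ and $u\in\mathcal X$. Multiply (S3) by $\eta_t'$ and sum over $d<t\le N$. The right side is $O_p(1)\|u\|$, uniformly in $u$. This follows from Lemma S.4(a), from $\sum_t\eta_{t-1-j}\eta_t'=O_p(\sqrt T)$, and from the fact that the projection of $\eta_t$ on trends has norm $O_p(1)$. The left side is $\sum_{i=0}^d\chi_iu'E_i$, up to finitely many boundary terms, each $O_p(1)\|u\|$.

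Apply this to the columns of $PE_0$ and take the trace. Since $\chi_0=1$,
$$T\sum_{i=1}^d\chi_i\operatorname{tr}\hat\Gamma_i=\sum_{i=1}^d\chi_i\operatorname{tr}(E_i'E_0)+R+O_p(\sqrt R).\tag{8}$$

Suppose (3) held for the IRF block. Inverting the triangular system (6) shows that $(\sqrt T\,\hat\Gamma_i\hat\Gamma_0^{-1}\Sigma)_{1\le i\le H}$ has the same weak limit as $(T^{-1/2}E_i'E_0)_{1\le i\le H}$. Since $\hat\Gamma_0=O_p(1)$, we get $\hat\Gamma_i=O_p(T^{-1/2})$ for $1\le i\le d$. Then (8) gives $R=O_p(\sqrt T)$, so $\hat\Gamma_0\to_p\Sigma$. Hence
$$\sum_{i=1}^d\chi_i\operatorname{tr}\big(\sqrt T\,\hat\Gamma_i\hat\Gamma_0^{-1}\Sigma\big)=\sum_{i=1}^d\chi_i\operatorname{tr}\big(T^{-1/2}E_i'E_0\big)+R/\sqrt T+o_p(1).$$
By (7) and Step 3, the two sums cannot have the same limit. This contradiction proves (b).

In case (c), $r$ is constant, so $R\gtrsim T$ w.p.a.1. The displays in Step 3 and (8) then rule out consistency of $\hat\Sigma$ and of the IRF block, respectively. ∎

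### A.5 Proof of Theorem 5, confidence sets for every VAR

**Step 1.** Along a subsequence on which the true coefficients have $D_T(1/2)\le\tau_T$, Corollary 2 applies. Along a subsequence on which $D_T(1/2)>\tau_T$, the true $(A,V)$ survives w.p.a.1. Indeed, condition 2 holds because $e_t=\eta_t$ is an MDS with four moments, and condition 3 follows from Lemma S.3(a)–(b) with $\epsilon=1/4$. Moreover, $\tilde\theta(A,V)-\theta=O_p(T^{-1/2})$. This proves (a).

If $n=1$, no candidate meets condition 1 for large $T$, by Lemma S.2(c). If the true model is nonexplosive, then $\|x_T\|$ is $T^{O(1)}$ by (S1), while conditions 1 and 3 require $\|x_T\|\ge\exp(T^{1/3}/4)$. This proves the first two cases of (b).

**Step 2.** In the last case, mark true quantities with a superscript $0$. We show that three facts hold w.p.a.1, uniformly over survivors.

(i) Let $\Pi$ be the spectral projector of $Q^0$ for its explosive roots. The vectors
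$$(Q-Q^0)x_{t-1}=J\{\eta_t-e_t+(V^0-V)\mu_t\}$$
are $T^{O(1)}$ uniformly in $t$. By Lemma S.4(b), $(Q-Q^0)\Pi$ is negligible.

(ii) Let $q$ be the monic polynomial whose zeros are the explosive roots of $Q^0$. Then $q(L^{-1})x_t=q(Q^0)x_t+T^{O(1)}$. This is $T^{O(1)}$, because $q(Q^0)\Pi=0$. For $\lambda$ and $b$ as in condition 3, we have $b'x_t=\lambda b'x_{t-1}+T^{O(1)}$. Applying $q(L^{-1})$ at the end of the sample shows that $|q(\lambda)|\,|b'x_T|$ is $T^{O(1)}$. Hence $q(\lambda)$ is negligible.

(iii) Write $A(z)=I-\sum_iA_iz^i$ and $F(z)=A(z)\operatorname{adj}A^0(z)$. After a fixed number of initial dates,
$$(1-L)^{k+1}\chi^0(L)e_t=(1-L)^{k+1}F(L)\eta_t.$$
Both filters have degree at most $d+k+1$. Compare the sample autocovariances of the two sides up to that lag, using condition 2. With $S=T^{-1}\sum_te_te_t'$, the coefficients of the trigonometric polynomial
$$|1-z|^{2k+2}\big\{|\chi^0(z)|^2S-F(z)\Sigma F(\bar z)'\big\},\qquad|z|=1,$$
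tend to zero uniformly over survivors. In particular, $S$ is bounded.

**Step 3.** Choose events of probability tending to one on which (i)–(iii) hold with nonrandom error bounds tending to zero. Suppose that, for infinitely many $T$, some sample point in the event has a survivor. Take a cluster of that survivor with $r>\tau_T$ and $\kappa\le e^{-Tr/2}$. Pass to a subsequence along which $A,S,U,M$ converge to $A^*,S^*,U^*,M^*$.

Since $\kappa\to0$, the matrix $M^*$ has no cyclic vector. Since $U^{*\prime}Q^*=M^*U^{*\prime}$, the matrix $Q^*$ has two independent left eigenvectors for some eigenvalue $\lambda$ of $M^*$. By (ii), $\lambda$ is an explosive root of $Q^0$.

Taking limits and then determinants in (iii) shows that $\chi^*(z)\chi^*(1/z)$ is a positive multiple of $\chi^0(z)\chi^0(1/z)$. So the algebraic multiplicities of $\lambda$ and $1/\lambda$ have the same sum for $Q^*$ as for $Q^0$. As $1/\lambda$ is not a root of $Q^0$, the multiplicity of $\lambda$ in $Q^*$ is at most that in $Q^0$.

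By (i), $Q^*$ agrees with $Q^0$ on the generalized eigenspace of $Q^0$ for $\lambda$. By the dimension bound just proved, this space is the whole generalized eigenspace of $Q^*$ for $\lambda$. Regularity of $A^0$ then gives $\lambda$ geometric multiplicity one in $Q^*$, a contradiction. So w.p.a.1 there is no survivor. ∎

# Supplementary Appendix

## S.A Auxiliary lemmas

Assumptions 1–2 hold throughout. By the Schur decomposition, a bounded matrix $M$ of order at most $d$ with spectral radius at most $\rho$, where $\rho$ is bounded away from zero, satisfies
$$\|M^j\|\lesssim(1+j)^d\rho^j,\qquad j\ge0.\tag{S1}$$

**Lemma S.1.** *Let $v_t=\sum_{j\in\mathbb Z}\psi_j'\eta_{t-j}$, where the nonrandom complex vectors $\psi_j$ may depend on $T$ and $\sum_j\|\psi_j\|^2\lesssim1$.*

*(a) $\|v_t\|_{q_\eta}\lesssim(\sum_j\|\psi_j\|^2)^{1/2}$.*

*(b) If $N\to\infty$ and $(\sum_j\|\psi_j\|)^2=o(N)$, then $N^{-1}\sum_{t=1}^N|v_t|^2-\mathbb E|v_0|^2\to0$ in $L^1$.*

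*(c) The sequences $\tilde Z_t$, $g_{it}=\tilde Z_t\eta_{it}$, $|\tilde Z_t|$, $\|\eta_t\|$ and $|\tilde Z_t|\|\eta_t\|$ have absolutely summable autocovariances. Moreover, $\sup_{\ell\ge1}\mathbb E\|\sum_{t=1}^Ng_{it}\eta_{t-\ell}\|^2\lesssim N$.*

*Proof.* Part (a) follows from the inequalities of Burkholder and Minkowski.

(b) We may take $\psi_j$ real. Replace $\eta_t$ by $\eta_t1\{\|\eta_t\|\le C\}$ minus its conditional mean given the past of $\eta$. The result is a bounded, stationary and ergodic MDS. The remainder is an MDS whose variance vanishes as $C\to\infty$, so the change in $v_t$ is small in $L^2$, uniformly in $T$. It therefore suffices to treat bounded $\eta_t$.

Write $\sum_tv_t^2=\sum_{s,s'}\eta_s'\Xi_{ss'}\eta_{s'}$. The positive semidefinite array $\Xi$ has norm at most $(\sum_j\|\psi_j\|)^2=o(N)$ and trace $O(N)$. Its squared Frobenius norm is therefore $o(N^2)$. The off-diagonal part of the quadratic form is a martingale in $\max(s,s')$, so its second moment is $o(N^2)$. The diagonal part is $\sum_j\psi_j'(\sum_t\eta_{t-j}\eta_{t-j}')\psi_j$. By stationarity, the $L^1$ ergodic theorem applies to the inner sum uniformly in $j$.

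(c) The first claim follows from Davydov's inequality. For the second, consider $\mathbb E[g_{i0}\,g_{is}\,\eta_{-\ell}'\eta_{s-\ell}]$ with $s\ge1$. If $s\le\ell$, then $g_{is}$ is centered by Assumption 1.5 and the other factors are dated no later than $0$. The term is then $O(\alpha(s)^\delta)$. If $s>\ell$, then $g_{is}\eta_{s-\ell}$ is centered by Assumptions 1.1 and 1.5, and the term is $O(\alpha(s-\ell)^\delta)$. The sum over $s$ is bounded uniformly in $\ell$. ∎

**Lemma S.2.** *For any cluster, put $G=U'J$.*

*(a) The $m$-th singular value of $[G,MG,\dots,M^{p-1}G]$ is bounded away from zero. Hence a unit vector $b$ with $\|b'(M-\lambda I)\|=o(1)$ for a root $\lambda$ has $\|G'b\|\gtrsim1$.*

*(b) There are unit left eigenvectors $b_1,\dots,b_m$ of $M$ such that, for all $w\ne0$,*
$$\sigma_{\min}\mathcal K(w)\ge\kappa\,\|w\|^{1-m}\prod_i|b_i'w|.$$
*Also $\kappa\gtrsim\prod_{i<j}|\lambda_i-\lambda_j|$, where $\lambda_i$ are the roots in the cluster.*

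*(c) If $n=1$, then $\kappa\gtrsim1$.*

*Proof.* (a) The matrix equals $U'[J,QJ,\dots,Q^{p-1}J]$. The second factor is bounded and block triangular with identity diagonal, so it has a bounded inverse. For the second claim, use $b'M^jG=\lambda^jb'G+o(1)$.

(b) Suppose first that the eigenvalues are distinct. The matrix $[b_1,\dots,b_m]'\mathcal K(w)$ has entries $\lambda_i^{j-1}b_i'w$. Hence
$$|\det\mathcal K(w)|=c_M\prod_i|b_i'w|,\qquad c_M=\frac{\prod_{i<j}|\lambda_i-\lambda_j|}{|\det[b_1,\dots,b_m]|}\ge\prod_{i<j}|\lambda_i-\lambda_j|.$$
By compactness, $\max_{\|w\|=1}\prod_i|b_i'w|$ lies between a positive constant and one. Thus $c_M\lesssim\max_{\|w\|=1}|\det\mathcal K(w)|\le c_M$.

For general $M$, approximate it by real matrices with distinct eigenvalues and take convergent subsequences of $c_M$ and the $b_i$. The factorization and the inequalities persist. Both claims follow, because $\operatorname{adj}\mathcal K(w)$ is homogeneous of degree $m-1$ and bounded on the unit sphere.

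(c) Here $G$ is a vector of norm at most one. By the Cayley–Hamilton theorem, the matrix in (a) is $\mathcal K(G)$ times a bounded matrix. So $|\det\mathcal K(G)|\gtrsim1$. ∎

**Lemma S.3.** *Consider clusters with $Tr/\log T\to\infty$, and fix $\epsilon>0$. Put*
$$w_t=\sum_{j\ge1}M^{-j}G\eta_{t+j},\qquad\pi_t=-\sum_{j\ge1}M^{-j}GV\mu_{t+j},\qquad W=U'x_0+w_0-\pi_0.$$

*(a) $\pi_t$ is a trend, $\|W\|+\max_{0\le t\le T}(\|w_t\|+\|\pi_t\|)$ is $T^{O(1)}$, and*
$$U'x_t=M^tW-w_t+\pi_t.\tag{S2}$$

*(b) For any nonrandom unit left eigenvector $b$ of $M$, $|b'W|\ge e^{-\epsilon Tr}$ w.p.a.1.*

*(c) $\sigma_{\min}\mathcal K(W)\ge\kappa e^{-\epsilon Tr}$ w.p.a.1.*

*(d) If $\kappa=0$ or Assumption 3 holds, then $\sigma_{\min}\mathcal K(W)\le T^{O(1)}\kappa$.*

*Proof.* (a) The log-moduli in the cluster lie in $[r-d/T,r]$, and $1/T\le r\lesssim1$ for large $T$. The bounds follow from (S1), applied to $M^{-1}$, and Markov's inequality. The two sides of (S2) agree at $t=0$ and obey the same recursion.

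(b) Let $\lambda$ be the eigenvalue and $N=\lfloor\epsilon T/2\rfloor$. The variable $z_t=b'(U'x_t-\pi_t)$ is $\mathcal F_t$-measurable, and $z_t+b'w_t=\lambda^tb'W$. Choose $\mathcal F_t$-measurable $s_t$ with $|s_t|=1$ and $s_tz_t=|z_t|$. Then
$$|b'w_t|\le|z_t|+|\lambda^tb'W|\le-\operatorname{Re}(s_tb'w_t)+2|\lambda^tb'W|.$$
For each $j\ge1$, the sequence $s_t\eta_{t+j}$ is an MDS in $t$. So $\sum_{t=1}^Ns_tb'w_t$ has $L^2$ norm $O(\sqrt N/r)$. On the event $\{|\lambda^Nb'W|\le r^{-1/2}\}$, it follows that
$$\sum_{t=1}^N|b'w_t|\le O_p(\sqrt N/r)+O(r^{-3/2})=o_p(N/\sqrt r).$$

On the other hand, $v_t=\sqrt r\,b'w_t$ has $\mathbb E|v_t|^2\gtrsim1$ by Lemma S.2(a). Lemma S.1 gives $\sum_{t=1}^N|v_t|^2\gtrsim N$ w.p.a.1 and $\sum_{t=1}^N|v_t|^4=O_p(N)$. Hölder's inequality
$$\sum_t|v_t|\ge\Big(\sum_t|v_t|^2\Big)^{3/2}\Big(\sum_t|v_t|^4\Big)^{-1/2}$$
then gives $N/\sum_t|v_t|=O_p(1)$. So the event has probability tending to zero. Outside it, $|b'W|\gtrsim e^{-\epsilon Tr/2}$.

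(c) Combine Lemma S.2(b) with (a), and with (b) applied with $\epsilon/(2m)$.

(d) If $\kappa=0$, then $\mathcal K(W)$ is singular. Otherwise, let $\bar q$ be the denominator of $\kappa$. Choose an entry $q(w)$ of $\operatorname{adj}\mathcal K(w)$ with $\max_{\|w\|=1}|q(w)|\gtrsim\bar q$.

Given $\mathcal F_0$ and $(\eta_t)_{t>p}$, the vector $W$ is an affine function of $(\eta_1,\dots,\eta_p)$. Its linear part $M^{-p}[M^{p-1}G,\dots,G]$ has $m$-th singular value bounded away from zero, by Lemma S.2(a). As $q$ is homogeneous, $q(W)/\bar q$ is a polynomial in $(\eta_1,\dots,\eta_p)$ whose top-degree coefficients have norm bounded away from zero.

For an absolutely continuous law $\nu$, the supremum of $\nu(|f|\le\epsilon')$ over polynomials $f$ of degree at most $d$ and coefficient norm at least one tends to zero as $\epsilon'\to0$. Otherwise, compactness would give a nonzero polynomial vanishing on a set of positive measure. By Assumption 3 and dominated convergence, $|q(W)|\ge\bar q/T$ w.p.a.1. Hence $\sigma_{\min}\mathcal K(W)\le T\|W\|^m\kappa$ w.p.a.1. ∎

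**Lemma S.4.** *The following hold w.p.a.1, simultaneously for all $u_t=a'x_{t-1}+\text{trend}$ in $\mathcal X$.*

*(a) $\|a\|\lesssim\|u\|/\sqrt T$. Moreover, for bounded nonrandom matrices $\Phi_j$ and a trend $\tilde\pi_t$ with $\sum_{t=d+1}^N\tilde\pi_t^2\lesssim\|u\|^2$,*
$$\chi(L)u_t=\sum_{j=0}^{d-1}a'\Phi_j\eta_{t-1-j}+\tilde\pi_t,\qquad d<t\le N.\tag{S3}$$

*(b) If $\gamma$ is admissible and $\Pi$ is the spectral projector of a fast cluster, then $\|a'\Pi\|\le\epsilon_T\|u\|$ with $\epsilon_T$ negligible.*

*(c) If $\gamma$ is admissible, then*
$$u_t=(\Psi u)_t+b'v_t+e_t+\varrho_t,\qquad e\in\mathcal D,\qquad\sqrt T\|b\|+\|e\|+T\|\varrho\|\lesssim\|u\|.\tag{S4}$$
*The objects $\Psi$, $\mathcal D$ and $v_t$ do not depend on $u$:*

- *$\Psi$ is a nonrandom, strictly lower triangular matrix with $|\Psi_{ts}|\lesssim\gamma e^{-\gamma(t-s)/2}$.*
- *$\mathcal D$ is a nonrandom subspace of bounded dimension.*
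- *$v_t=\sum_{j\ge1}\psi_j\eta_{t-j}$ has bounded dimension, with $\sum_j\|\psi_j\|^2\lesssim1$ and $\sum_j\|\psi_j\|\lesssim\gamma^{-1/2}$.*

*Proof.* **Step 1.** The Cayley–Hamilton theorem gives (S3) with $\Phi_j=\sum_{i\le j}\chi_iQ^{j-i}J$. The matrix $[\Phi_0,\dots,\Phi_{p-1}]$ is bounded and block triangular with identity diagonal, so $\sum_j\|a'\Phi_j\|^2\gtrsim\|a\|^2$.

After trends are projected out, the sample second moment matrix of $(\eta_{t-1},\dots,\eta_{t-d})$ tends in probability to $I_d\otimes\Sigma$. Hence
$$T\|a\|^2\lesssim\sum_{t>d}(\chi(L)u_t)^2\lesssim\|u\|^2.$$
The bound on $\tilde\pi$ follows from (S3) by the triangle inequality. This proves (a).

**Step 2.** On the two circles that enclose the moduli of a fast cluster at distance $1/(2T)$,
$$\|(zI-Q)^{-1}\|\lesssim|\det(zI-Q)|^{-1}\le(2T)^d.$$
So $\|\Pi\|\lesssim T^d$ by Cauchy's formula. Write $a'\Pi=\tilde a'U'$, and put $q(z)=(z-1)^{k+1}\prod(z-\lambda)$, with the product over the roots outside the cluster. Then $a'q(Q)=\tilde a'q(M)U'$, and $q(L^{-1})$ annihilates trends. By the state equation and (S2),
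$$|q(L^{-1})u_t-\tilde a'q(M)M^{t-1}W|\le T^{O(1)}\|a\|,\qquad1\le t\le N-\deg q.$$
Use this at $t=t_0+1,\dots,t_0+m$ with $t_0=N-d-k-1$, together with (a):
$$\|\tilde a'q(M)M^{t_0}\mathcal K(W)\|\le T^{O(1)}\|u\|.$$
The eigenvalues of $M$ are at least $1/T$ away from the zeros of $q$, so $\|q(M)^{-1}\|\le T^{O(1)}$. By (S1), $\|M^{-t_0}\|\le T^{O(1)}e^{-Tr}$. Lemma S.3(c) with $\epsilon=(1-c)/2$ now gives
$$\|\tilde a\|\le T^{O(1)}e^{-(1-c)Tr/2}\|u\|.$$
This proves (b).

**Step 3.** Let $\Pi_0$ be the spectral projector for the $m_0$ roots outside the fast clusters. These roots have modulus at most $e^\gamma$. Let $\mathcal E$ be the nonrandom space spanned by trends and by the entries of $M^{t-1}$ for all fast clusters. By (S2) and (b),
$$u=u^0+e^0+\varrho^0,\qquad u_t^0=a'\Pi_0x_{t-1},\quad e^0\in\mathcal E,\quad\|\varrho^0\|\le\|u\|/T.$$

Put $\varphi(z)=\prod(1-\lambda z)$, with the product over these $m_0$ roots, and $\varphi_\gamma(z)=\varphi(e^{-2\gamma}z)$. Let $\mathsf T$ and $\mathsf T_\gamma$ be the $N\times N$ lower triangular Toeplitz matrices of the two polynomials. Set $\Psi=I-\mathsf T_\gamma^{-1}\mathsf T$. With $\nu=e^{-2\gamma}\lambda$,
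$$\frac{1-\lambda z}{1-\nu z}=1-(\lambda-\nu)\sum_{j\ge1}\nu^{j-1}z^j,\qquad|\lambda-\nu|\lesssim\gamma,\quad|\nu|\le e^{-\gamma}.$$
Multiplying at most $d$ such factors, the $j$-th coefficient of $1-\varphi/\varphi_\gamma$ is $O\{\gamma(1+\gamma j)^de^{-\gamma j}\}$. This gives the bound on $\Psi_{ts}$, and $\|\Psi\|\lesssim1$.

**Step 4.** Consider the real stationary processes $\varphi_\gamma(L)^{-1}\sum_{j<m_0}b_j'\eta_{t-1-j}$. Let $v_t$ be a basis for them with $\mathbb Ev_tv_t'=I$. Since $\Sigma$ is nonsingular, $\sum_j\|\psi_j\|^2\lesssim1$.

The functions $b(z)/\varphi_\gamma(z)$ with $\deg b<m_0$ have the classical Takenaka–Malmquist basis
$$\frac{\sqrt{1-|\nu_i|^2}}{1-\nu_iz}\prod_{l<i}\frac{z-\bar\nu_l}{1-\nu_lz},\qquad i=1,\dots,m_0,$$
whose coefficient sequences are orthonormal in $\ell^2$. The coefficients of the first factor have $\ell^1$ norm $O(\gamma^{-1/2})$. Those of each other factor have $\ell^1$ norm at most 3. Hence $\sum_j\|\psi_j\|\lesssim\gamma^{-1/2}$.

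**Step 5.** By the Cayley–Hamilton theorem, for $t>m_0$ the sequence $\varphi(L)u_t^0$ is a time-invariant combination of $\eta_{t-1},\dots,\eta_{t-m_0}$ plus a trend. Let $\mathcal E_1$ be spanned by trends and the first $m_0$ coordinate vectors. Then $\mathsf Tu^0-\mathsf T_\gamma(b'v_t)_{t\le N}\in\mathcal E_1$ for some $b$. This gives the identity in (S4), with
$$\mathcal D=\mathsf T_\gamma^{-1}(\mathcal E_1+\mathsf T\mathcal E),\qquad\varrho=(I-\Psi)\varrho^0.$$
It also gives $\sum_t(b'v_t+e_t)^2\lesssim\|u\|^2$.

By Lemma S.1(b) and polarization, $N^{-1}\sum_tv_tv_t'\to_pI$. The projection of each component of $v$ on $\mathcal D$ has expected squared norm $O(1/\gamma)=o(T)$. Projecting $\mathcal D$ out therefore yields $T\|b\|^2\lesssim\|u\|^2$. The bound $\|e\|\lesssim\|u\|$ follows. ∎

**Lemma S.5.** *Let $\gamma$ be admissible. Let $\omega_t$ be one of $1$, $|\tilde Z_t|$, $|\tilde Z_t|\|\eta_t\|$, or $\|\eta_{t+j}\|$ for a fixed integer $j$.*

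*(a) $\|PE_j\|^2=O_p(\gamma T)$ for $0\le j\le H$, and $\|Pg_i\|^2=O_p(\sqrt T)$.*

*(b) $\sum_t\|\Delta_t\|^2\omega_t=O_p(\gamma T)$.*

*(c) If $\gamma B\le1$, then $|(\|\Delta_t\|\omega_t)_t|_B^2=O_p(\gamma B+\gamma^2T)$.*

*Proof.* **Step 1.** Let $g$ be a centered stationary sequence with absolutely summable autocovariances, and let $P_{\mathcal D}$ be the projection onto $\mathcal D$. Maximizing $u'g$ over unit vectors $u\in\mathcal X$ and using (S4) gives
$$\|Pg\|\lesssim\|\Psi'g\|+T^{-1/2}\Big\|\sum_tv_tg_t\Big\|+\|P_{\mathcal D}g\|+\|g\|/T.$$
The covariance matrix of $g$ has bounded norm. Hence $\mathbb E\|\Psi'g\|^2\lesssim\sum_{t,s}\Psi_{ts}^2\lesssim\gamma T$, and the last two terms are $O_p(1)$.

If $g_t=\eta_{i,t+j}$ with $j\ge0$, then $v_tg_t$ is an MDS with bounded variance, so the second term is $O_p(1)$. If $g_t=\tilde Z_t\eta_{it}$, Lemma S.1(c) bounds the second term by $O_p(\sum_j\|\psi_j\|)=O_p(\gamma^{-1/2})$. In that case $\|Pg\|^2=O_p(\gamma T+1/\gamma)$. Applying this with the admissible sequence $T^{-1/2}$ completes (a).

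**Step 2.** Split the sample into consecutive blocks $I_1,I_2,\dots$ of length $\lceil1/\gamma\rceil$, the last possibly shorter. Apply (S4) to the columns of $PE_0$. For $t\in I_i$, the Cauchy–Schwarz inequality gives $\|\Delta_t\|\lesssim m_i+\|PE_0\|f_t$, where
$$m_i=\sqrt\gamma\sum_{l\le i}e^{-(i-l)/2}\Big(\sum_{s\in I_l}\|\Delta_s\|^2\Big)^{1/2},\qquad f_t=\frac{1+\|v_t\|}{\sqrt T}+(P_{\mathcal D})_{tt}^{1/2}.$$
By Young's inequality and (a), $\sum_im_i^2=O_p(\gamma^2T)$. By Lemma S.1(a) and Hölder's inequality, which applies because $\delta>0$, we have $\mathbb E\sum_tf_t^2(1+\omega_t^2)\lesssim1$.

**Step 3.** Put $\tilde\omega_t=\omega_t-\mathbb E\omega_t$. By Lemma S.1(c) and $\gamma\le T^{-1/2}$,
$$\max_i\sum_{t\in I_i}\omega_t\lesssim\frac1\gamma+\Big\{\sum_i\Big(\sum_{t\in I_i}\tilde\omega_t\Big)^2\Big\}^{1/2}=O_p(1/\gamma).$$
Hence $\sum_t\|\Delta_t\|^2\omega_t\le O_p(1/\gamma)\sum_im_i^2+O_p(\gamma T)$, which proves (b).

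**Step 4.** Write $m(t)=m_i$ for $t\in I_i$. By Step 2, the seminorm in (c) is at most a constant times
$$|m|_B+|m\tilde\omega|_B+\|PE_0\|\,|f\omega|_B.$$
By (5), the squares of the first and third terms are $O_p(\gamma B)$. A window of length $B$ meets at most two blocks, and the sum of $\tilde\omega_t$ over each piece has variance $O(B)$. Therefore $|m\tilde\omega|_B^2\le O_p(1)\max_im_i^2=O_p(\gamma^2T)$. This proves (c). ∎
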